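# On Estimation of Generic Block Models on Tree-Like Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation theory for latent network models usually lets the degrees diverge, so that the hidden labels can be recovered. We study bounded degrees. Binary responses are observed on a fixed, locally tree-like edge list with degrees between $d\ge3$ and $\Delta$. They follow a block model in which all classes have the same response rate, so the responses on any tree are independent coin flips. We show that all parameters can nevertheless be estimated to any fixed accuracy in polynomial time, with exponentially small failure probability, once the leading eigenvalue satisfies the Kesten–Stigum condition $(d-1)\lambda^2>1$. We assume that this eigenvalue is positive and dominant, that the connection matrix is nonsingular, and that the leading eigenfunctions satisfy a generic separation condition. The other eigenvalues may lie far below the threshold, and the edge list need not be random, connected or expanding. Under the same assumptions the maximum likelihood estimator is consistent. For two equal classes, the threshold cannot be lowered.

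## 1. Introduction

A latent network model explains the interactions between individuals by unobserved class memberships. In the formulation of Fang and Li (2021), an edge list $A$, such as a friendship list, is given in advance. Each pair in $A$ produces a response whose law depends on the classes of its two members. The task is to estimate the class proportions and the response laws.

Fang and Li analyze a stochastic gradient method for this task. They assume that the minimum degree grows polynomially, that the expected log-likelihood is strictly concave, and that the initial point is near the truth. They leave open how the gradient behaves on super sparse networks. A more basic question comes first: when degrees are bounded, do the data determine the parameters, and can the parameters be found without a warm start?

There are three standard approaches. The first recovers almost all labels and then treats them as observed, which needs diverging degrees. The second matches counts of small subgraphs. On a tree-like edge list, these counts reveal only the overall response rate when that rate is the same for all classes. The third uses the non-backtracking spectrum. It works at bounded degree on random graphs, and it gives the part of the model that lies above the Kesten–Stigum threshold.

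In this paper, we show that one eigenvalue above the threshold is enough to estimate the whole model. The result covers Bernoulli block models with equal response rates, a positive dominant eigenvalue and two generic nondegeneracy properties. It holds on every locally tree-like edge list of bounded degree whose minimum degree $d\ge3$ satisfies $(d-1)\lambda^2>1$. The main tool is a description of all delocalized approximate eigenvectors at the leading eigenvalue. We obtain it by a compression argument that uses no randomness of the graph.

Section 2 gives the setting, and Section 3 describes the estimator and related work. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation and Setting

Let $A$ be a simple graph on $[n]$ with $N$ edges, degrees $d_i$ and no isolated nodes. The labels $z_i\in[K]$ are independent with law $\pi$. Given the labels, we observe independent responses
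$$Y_{ij}\sim\mathrm{Bernoulli}(\Gamma_{z_iz_j}),\qquad ij\in A,$$
where $\Gamma$ is symmetric. The parameter $\theta=(\pi,\Gamma)$ lies in a known compact set $\mathcal B$. We write $\mathbb P_\theta$ for the law of the model and $L(\theta)$ for the marginal likelihood of $Y$. The distance $\mathrm{dist}(\theta,\theta')$ is the maximum-norm distance, minimized over relabelings of the classes.

We consider models in which $p=\sum_l\Gamma_{kl}\pi_l$ does not depend on $k$. Define
$$h(y)=\frac{y-p}{\sqrt{p(1-p)}},\qquad (M\psi)(k)=\sum_l\pi_l\,\frac{\Gamma_{kl}-p}{\sqrt{p(1-p)}}\,\psi(l).$$
The operator $M$ is self-adjoint on $L^2(\pi)$, and $M1=0$. Let $\lambda=\lambda(\theta)$ be its largest eigenvalue and $E_\theta$ the corresponding eigenspace.

Each edge gives two *arcs*. For an arc $e=(i\to j)$, we call $i$ its tail and write $z_e=z_i$ and $h_e=h(Y_{ij})$. The *children* of $e$ are the arcs $f=(k\to i)$ with $k\ne j$, ordered by $k$. For each child, set
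$$P(e,f)=\frac1{d_i-1},\qquad B(e,f)=P(e,f)\,h_f .$$
All other entries of $P$ and $B$ are zero. We write $\operatorname{avg}_e$ for the average over the $2N$ arcs and $\|a\|_q^q=\operatorname{avg}_e|a_e|^q$. Since $P$ is doubly substochastic, $B$ has bounded operator norm.

Fix integers $3\le d\le\Delta$. An arc is *$g$-good* if the nodes within distance $g$ of its tail induce a tree and have degrees in $[d,\Delta]$. The edge list is *$g$-tree-like* if at least a fraction $1-1/g$ of its arcs are $g$-good. Constants $C,c>0$ may change from line to line and never depend on the edge list.

### 2.2. Examples

**Edge lists.** A graph with degrees in $[d,\Delta]$ and girth larger than $2g+1$ is $g$-tree-like. So is a large random $d$-regular graph, with high probability. The definition also permits hubs, low-degree nodes and short cycles, provided that few arcs lie near them.

**Two classes.** Here $\Gamma_{kl}=p+\lambda\sqrt{p(1-p)}\,\phi(k)\phi(l)$, where $\phi$ has mean zero and variance one. The unknowns are $p$, $\lambda$ and the class proportion.

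**Three classes with a weak direction.** Let $\pi$ be uniform, $v=(1,0,-1)$ and $w=(1,-2,1)$. Set
$$\Gamma_{kl}=0.5+0.4\,v_kv_l+\alpha\,w_kw_l,\qquad 0<\alpha<0.1.$$
The nonzero eigenvalues of $M$ are $8/15$ and $4\alpha$. For $d=5$, only the first is above the threshold. Our results still give a consistent estimator of $\alpha$, for each fixed $\alpha$ in this range.

## 3. Algorithm

The algorithm first finds an approximate eigenvector of $B$ that is spread over the graph. It then places the entries of this vector at the leaves of small trees and matches the resulting moments.

A *pattern* is a rooted ordered tree in which each node has at most two children. Given $\theta$ and a function $\psi$ on $[K]$, we define a function $u_F$ on $[K]$ for each pattern $F$. Given a vector $a$ on arcs, we define its empirical counterpart $\hat u_F$. Below, $e_1,e_2$ are the first two children of $e$, and $\hat h$ is $h$ with $p$ replaced by an estimate.

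| Pattern $F$ | $u_F$ | $\hat u_F(e)$ |
|---|---|---|
| a single node | $\psi$ | $a_e$ |
| root with subtree $F_1$ | $Mu_{F_1}$ | $\hat h_{e_1}\hat u_{F_1}(e_1)$ |
| root with subtrees $F_1,F_2$ | $Mu_{F_1}\cdot Mu_{F_2}$ | $\hat h_{e_1}\hat u_{F_1}(e_1)\,\hat h_{e_2}\hat u_{F_2}(e_2)$ |

If a required child is missing, we set $\hat u_F(e)=0$. Let $t(\theta,\psi)$ be the vector of means $\sum_k\pi_ku_F(k)$, indexed by the patterns of height at most $2K$. Define the loss
$$\Lambda(t,\theta')=\inf_{\psi'}\frac{|t-t(\theta',\psi')|}{1+|t|^2},$$
where $\psi'$ ranges over functions with mean zero under $\pi'$.

**Algorithm 1** (Eigenvector Moment Estimator)

*Input:* responses $Y$, a tolerance $\eta$ and a depth $r$. The constant $C_0$ is given in Lemma 2.

1. Let $\hat p$ be the mean response, clipped to $[\min_{\mathcal B}p,\max_{\mathcal B}p]$. Use it to form $\hat h$ and $\hat B$.
2. For $\mu\in\eta\mathbb Z\cap[0,1]$ in decreasing order, search for a matrix $X\succeq0$ with
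$$\operatorname{avg}_eX_{ee}\ge\tfrac12,\quad \operatorname{avg}_eX_{ee}^2\le C_0,\quad \operatorname{avg}_e\big[(\mu I-\hat B)X(\mu I-\hat B)^T\big]_{ee}\le\eta. \tag{1}$$
Stop at the first success.
3. Draw up to $N$ vectors from the Gaussian law $\mathcal N(0,X)$. Keep the first vector $a$ with
$$\|a\|_2^2\ge\tfrac14,\qquad \|a\|_4^4\le144C_0,\qquad \|\mu a-\hat Ba\|_2^2\le48\eta. \tag{2}$$
4. For each arc $e$, compute the local moments $\hat t(e)=\big((P^r\hat u_F)(e)\big)_F$.
5. Over a fixed $\eta$-net of $\mathcal B$ of size $\eta^{-O(1)}$, minimize to within $\eta$ the criterion
$$|p(\theta')-\hat p|+\operatorname{avg}_e\Lambda(\hat t(e),\theta'). \tag{3}$$

*Output:* the minimizer $\hat\theta$, or an arbitrary point of $\mathcal B$ if Step 2 or 3 fails.

Three features of the algorithm deserve comment.

1. It needs no initial estimate and no posterior sampling. Step 2 is a convex feasibility problem, which we solve by the ellipsoid method.
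2. The fourth-moment constraint excludes vectors concentrated on a small, atypical part of the graph.
3. Without expansion, the scale and sign of $a$ can vary between regions. This is why the moments are local and the loss optimizes over $\psi'$ separately at each arc.

**Connections to likelihood and moment methods.** Bickel et al. (2013) prove asymptotic normality of the maximum likelihood estimator when degrees grow faster than $\log n$. Mariadassou and Tabouy (2020) treat randomly sampled pairs. Abbe and Sandon (2015) estimate general block models consistently when degrees diverge. Allman et al. (2011) establish identifiability from small complete subgraphs, which are scarce or absent in our edge lists.

**Connections to non-backtracking methods.** The threshold comes from Kesten and Stigum (1966), and its role in block models was predicted by Decelle et al. (2011). Mossel et al. (2015) estimate the symmetric two-class model above it by counting cycles. Bordenave et al. (2018) and Stephan and Massoulié (2022) identify the eigenvalues above it on random graphs. Recent work on label recovery in random graphs includes Dong and McKenzie (2026) and Hopkins et al. (2026).

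The closest estimation result is that of Abbe, Li and Sly (2023). At constant expected degree, they estimate the projection of a graphon on its eigenfunctions above the threshold. We borrow their idea of weighting small trees by non-backtracking eigenvectors. Our deeper patterns also recover the eigenvalues and eigenfunctions below the threshold. The sampling schemes differ, since they observe all pairs, with edge probabilities of order $1/n$.

**Connections to results on fixed graphs.** Abbe et al. (2014) study exact recovery of binary labels on a given graph. Bandeira et al. (2024) obtain sharp outlier transitions on deterministic regular graphs of at least polylogarithmic degree. Mohanty et al. (2020) bound the spectrum of random signings of graphs with few short cycles.

**Connections to semidefinite and entropy methods.** Program (1) is in the spirit of the local statistics relaxation of Banks et al. (2021). Backhausz and Szegedy (2019) use entropy and local limits to describe approximate eigenvectors of random regular graphs. In our argument the entropy is that of the labels and responses. The compression step is a form of Maurey's empirical method (Pisier, 1981).

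## 4. Theoretical Analysis

We assume that every $\theta\in\mathcal B$ satisfies the following conditions.

**A1** We have $\pi_k>0$ and $0<\Gamma_{kl}<1$, and $\sum_l\Gamma_{kl}\pi_l$ does not depend on $k$.

**A2** We have $(d-1)\lambda^2>1$, and all eigenvalues of $M$ are larger than $-\lambda$.

**A3** The matrix $\Gamma$ is nonsingular. Equivalently, $M$ is invertible on functions of mean zero.

**A4** For each nonzero $\psi\in E_\theta$, the only subspace of $\mathbb R^K$ that contains $1$ and $\psi$ and is closed under $M$ and pointwise products is $\mathbb R^K$.

If the dominant eigenvalue is known to be negative, replacing $Y$ by $1-Y$ makes it positive. Assumption A4 holds whenever $\lambda$ is simple and its eigenfunction takes $K$ distinct values. Thus A3 and A4 hold on an open dense subset of the models satisfying A1 and A2. The fully symmetric model with $K\ge3$ does not satisfy A4.

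### 4.1. Estimation above the Threshold

**Theorem 1.** *Under A1–A4, for every $\varepsilon>0$ there are $r,\eta,g,c>0$ such that, on every $g$-tree-like edge list, Algorithm 1 runs in time polynomial in $N$ and*
$$\sup_{\theta\in\mathcal B}\mathbb P_\theta\big(\mathrm{dist}(\hat\theta,\theta)>\varepsilon\big)\le e^{-cN}.$$
*The constants depend only on $\varepsilon,d,\Delta$ and $\mathcal B$.*

The radius $g$ does not grow with $N$. The theorem also has a consequence for the likelihood itself.

**Theorem 2.** *Under A1–A4, for every $\varepsilon>0$ there are $g,c>0$ such that, on every $g$-tree-like edge list and for every $\theta\in\mathcal B$,*
$$\sup_{\theta'\in\mathcal B:\ \mathrm{dist}(\theta',\theta)\ge\varepsilon}\log L(\theta')\le\log L(\theta)-cN$$
*with $\mathbb P_\theta$-probability at least $1-e^{-cN}$. In particular, the maximum likelihood estimator over $\mathcal B$ is consistent along every sequence of $g_n$-tree-like edge lists with $g_n\to\infty$.*

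**Corollary 1.** *Under A1–A4, for every $\varepsilon>0$ there are $g,c>0$ with the following property. Let the edge list be $g$-tree-like with all degrees at most $\Delta$. Let $(\theta_\tau)_{0\le\tau\le1}$ be a $C^1$ path in $\mathcal B$ with $\mathrm{dist}(\theta_0,\theta_1)\ge\varepsilon$, and let $I(\tau)$ be the Fisher information in $Y$ about $\tau$. Then $\int_0^1I(\tau)\,d\tau\ge cN$.*

Corollary 1 bears on the stability question of Fang and Li. At the true parameter, the gradient computed from one exact posterior draw has the law of the complete-data score, so its variance is $O(N)$. The part of that variance explained by the responses is $I(\tau)$. Along any fixed path as above, this part is on average a nonvanishing share of the total.

### 4.2. Limits of Estimation

Take a base model $(\pi^0,\Gamma^0)$ satisfying A1, possibly with a single class. Split each class into two equally likely halves, indexed by $\sigma=\pm1$, and set
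$$\Gamma_{(k,\sigma),(l,\sigma')}=\Gamma^0_{kl}+\alpha\,\sigma\sigma'\,\mathbf 1\{k=l\}. \tag{4}$$

**Theorem 3.** *Let $\alpha_0>0$ keep the probabilities (4) in $(0,1)$, and suppose that $(d-1)\alpha_0^2<\min_k\Gamma^0_{kk}(1-\Gamma^0_{kk})$. There is a sequence of $d$-regular, $g_n$-tree-like edge lists with $g_n\to\infty$ on which no estimator of $\alpha$ is consistent throughout any nondegenerate subinterval of $(0,\alpha_0]$.*

With one base class, (4) is the model with two equal classes, and the condition reads $(d-1)\lambda^2<1$. Hence the constant in A2 cannot be improved. If the base model satisfies A1–A4 and $\alpha$ is small, then (4) satisfies A1–A3. Hence A4 cannot simply be dropped. The proof is a standard second moment argument, as in Mossel et al. (2015).

## 5. Conclusion

For generic block models with equal response rates and a positive dominant eigenvalue, one eigenvalue above the Kesten–Stigum threshold makes every parameter estimable in polynomial time. This holds on all tree-like edge lists of bounded degree with minimum degree at least three.

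We prove consistency but no rate, and we do not analyze the iterations of Fang and Li's algorithm. Our condition uses the minimum degree and need not be sharp on a given irregular graph. Root-$N$ estimation and an extension to the classical sparse block model, in which all pairs are observed, are natural next problems.

## Appendix A. Computations on Trees

Put $\beta=\max_{\mathcal B}1/((d-1)\lambda^2)<1$. Let $(\phi_k)$ be an orthonormal eigenbasis of $M$ with eigenvalues $\lambda_k$, so that
$$\mathbb E[h(Y_{ij})\mid z_i,z_j]=\sum_k\lambda_k\phi_k(z_i)\phi_k(z_j). \tag{5}$$
We realize the responses as $Y_{ij}=U_{ij}(z_i,z_j)$, where the $U_{ij}$ are independent symmetric tables of Bernoulli$(\Gamma_{kl})$ variables. Then $\omega=(z,U)$ has independent coordinates, each with finitely many values.

We use two elementary facts.

**(F1)** On a tree, $Y_{ij}$ is Bernoulli$(p)$ given all variables on the side of $i$, including $z_i$. This follows from A1. Hence the responses on a tree are independent. Moreover, the product of $h^2$ along a path has conditional mean one, given the label at one end and all variables beyond that end.

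**(F2)** Consider uniformly bounded functions, one for each good arc, that depend on the coordinates within a fixed distance of that arc. For large $g$, each coordinate affects boundedly many of them. By McDiarmid's inequality, their sum is within $\delta N$ of its mean except with probability $2e^{-cN}$, for each fixed $\delta>0$.

**Lemma 1.** *Consider the model on an infinite tree with degrees in $[d,\Delta]$. Let $\mu\ge\lambda$ and $W=B/\mu$.*

*(a) We have $|W(e,f)|\le\beta$ and $W(e,f)^2\le\beta P(e,f)h_f^2$.*

*(b) The variable $V_j(f)=\sum_eW^j(e,f)^2$ satisfies $\mathbb EV_j(f)^2\le C\beta^{2j}$.*

*(c) For $\psi\in E_\theta$, let $a^0_e[\psi]=\psi(z_e)$ and $a^\ell[\psi]=(B/\lambda)^\ell a^0[\psi]$. Then*
$$\mathbb E\big[a^\ell_e[\psi]\mid z_e\big]=\psi(z_e),\qquad \mathbb E\big(a^{\ell+1}_e[\psi]-a^\ell_e[\psi]\big)^4\le C\beta^{2\ell}\|\psi\|^4 .$$
*Thus $a^\ell_e[\psi]$ converges in $L^4$ to a limit $a^*_e[\psi]$ that is linear in $\psi$.*

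*Proof.* (a) The matrices $(\pi_l\Gamma_{kl}/p)$ and $(\pi_l(1-\Gamma_{kl})/(1-p))$ are stochastic. They act on functions of mean zero as $h(1)M$ and $h(0)M$. Therefore $\lambda|h|\le1$, and in particular $\lambda\le1$. Both bounds now follow from $P(e,f)\le1/(d-1)$.

(b) We have $V_{j+1}(f)=w^2\sum_eV_j(e)$, where $e$ runs over the $m$ arcs that have $f$ as a child and $w$ is the common value of $W(e,f)$. By (F1), $w$ and these $V_j(e)$ are independent. Part (a) gives $m\mathbb Ew^2\le\beta$ and $m\mathbb Ew^4\le\beta^3$. Hence $\mathbb EV_j\le\beta^j$ and
$$\sup\mathbb EV_{j+1}^2\le\beta^3\sup\mathbb EV_j^2+C\beta^{2j}.$$
Iterating proves (b).

(c) The conditional mean follows from (5) by induction. Take $\|\psi\|=1$ and $\mu=\lambda$, and let $D^\ell=a^{\ell+1}-a^\ell$. Given $z_e$, the terms of $D^{\ell+1}_e=\sum_fW(e,f)D^\ell_f$ are independent and centered. Let $v_\ell$ and $w_\ell$ be the suprema over $e$ of the second and fourth moments of $D_e^\ell$. By (a) and (F1),
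$$v_{\ell+1}\le\beta v_\ell,\qquad w_{\ell+1}\le\beta^3w_\ell+3v_{\ell+1}^2/\min_k\pi_k .$$
This gives $w_\ell\le C\beta^{2\ell}$. ∎

**Lemma 2.** *Let $C_0$ be four times a uniform bound on $\mathbb E(a_e^\ell[\psi])^4$ for $\|\psi\|=1$. For each sufficiently small $\eta$ there are $g,c>0$ such that, on every $g$-tree-like edge list, Steps 2 and 3 succeed with $\mu\ge\lambda-\eta$, except with probability $Ce^{-cN}$.*

*Proof.* Fix a unit $\psi\in E_\theta$ and compute $a=a^\ell[\psi]$ on $A$. Choose $\ell$ so that $\mathbb E(\lambda a-Ba)_e^2\le\eta^2$ at good arcs. At these arcs we also have $\mathbb Ea_e^2\ge1$ and $\mathbb Ea_e^4\le C_0/4$. At every arc $|a_e|\le C^{\ell+1}$, so the other arcs contribute arbitrarily little when $g$ is large. By (F2), outside an event of probability $Ce^{-cN}$,
$$\|a\|_2^2\ge\tfrac34,\quad \|a\|_4^4\le\tfrac12C_0,\quad \|\lambda a-Ba\|_2^2\le2\eta^2,\quad |\hat p-p|\le\eta .$$
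At the grid point $\mu\in(\lambda-\eta,\lambda]$ we get $\|\mu a-\hat Ba\|_2^2\le C\eta^2\le\eta/2$. So $X=aa^T$ satisfies (1) with slack. The feasible set is polynomially bounded and then contains a ball of inverse polynomial radius. Hence the ellipsoid method succeeds at this $\mu$ or earlier.

Now let $X$ satisfy (1) and let $a\sim\mathcal N(0,X)$. Since $\mathbb E\|a\|_2^4\le3(\mathbb E\|a\|_2^2)^2$, the Paley–Zygmund inequality gives the first condition in (2) with probability at least $1/12$. By Markov's inequality, each of the other two fails with probability at most $1/48$. Each draw therefore succeeds with probability at least $1/24$. ∎

## Appendix B. The Structure of Approximate Eigenvectors

In this appendix $\theta\in\mathcal B$ and $\mu\ge\lambda$ are fixed, and $W=B/\mu$. We consider $g_n$-tree-like edge lists with $g_n\to\infty$. Let $\mathbb P$ be the product law of $\omega$. We draw $\omega$ from a law $\mathbb Q$ and let $a$ be any function of $\omega$, subject to
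$$\frac{d\mathbb Q}{d\mathbb P}\le e^{o(N)},\qquad \|a\|_4^4\le144C_0,\qquad \mathbb E_{\mathbb Q}\|a-Wa\|_2^2\to0. \tag{6}$$
By the first condition, the deviations in (F2) also have vanishing probability under $\mathbb Q$.

Choose a root arc $e_0$ uniformly. Record the ordered tree of its descendants, with marks $(z_e,U_e,a_e)$. The degree and moment bounds make these marked trees tight at each finite depth. Pass to a subsequence along which they converge in law. The limit is a marked infinite tree, and we call its unmarked shape $\mathcal T$. It has the following properties.

**(L1)** We have $a=Wa$, $\mathbb Ea_{e_0}^4\le144C_0$ and $\mathbb Ea_{e_0}^2=\lim\mathbb E_{\mathbb Q}\|a\|_2^2$.

**(L2)** Moving the root to a uniformly chosen child preserves the law. This holds because all but $o(N)$ rows and columns of $P$ sum to one.

The vector $a$ may depend on all the data. The next lemma shows that its values entering a finite subtree are nevertheless independent of the variables inside.

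**Lemma 3.** *Fix $R\ge1$. In the limit, condition on $\mathcal T$ and on $(z_f,a_f)$ for all $f$ at depth $R$. Then the labels at depths less than $R$ and the tables at depths at most $R$ have their original product law.*

*Proof.* Roots in this proof are $g_n$-good. Every other arc that occurs lies within bounded distance of such a root, so Lemma 1 and (F2) apply to it. We write $\operatorname{avg}'$ for a sum over such arcs, divided by $2N$.

*Step 1: compression.* Fix $\delta>0$. With independent uniform variables $\xi_f\in[0,1]$, put
$$s_f=\delta^{-1}\lfloor\delta a_f+\xi_f\rfloor .$$
Given $\omega$, the $s_f$ are independent, with mean $a_f$, variance at most $\delta^{-2}$ and $\mathbb E|s_f|=|a_f|$. An integer variable $Z$ has entropy at most $x\,\mathbb E|Z|+\log\sum_{k\in\mathbb Z}e^{-x|k|}$ for every $x>0$. Taking $Z=\delta s_f$ and $x=\delta^{-1/2}$ bounds the entropy of $s$:
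$$H(s)\le\rho(\delta)N,\qquad \rho(\delta)\to0\ \text{ as }\delta\to0. \tag{7}$$

*Step 2: reconstruction with missing nodes.* Fix $0<\kappa\le(1-\beta)/2$. Retain each node independently with probability $1-\kappa$, and let $\chi_f$ indicate that the tail of $f$ is retained. Define
$$b^0_f=\frac{\chi_f\,s_f}{1-\kappa},\qquad b^{j+1}_f=\frac{\chi_f\,(Wb^j)_f}{1-\kappa}.$$
The vector $b^\ell$ is a function of $s$, $\chi$ and the responses between retained nodes. Given $\omega$, its entry $b^\ell_f$ has mean $(W^\ell a)_f$. Since different branches are independent given $\omega$,
$$\operatorname{Var}b^{j+1}_f=\frac{\kappa\,(W^{j+1}a)_f^2+\sum_{f'}W(f,f')^2\operatorname{Var}b^j_{f'}}{1-\kappa}.$$
Iterating and averaging gives
$$\operatorname{avg}'_f\operatorname{Var}b_f^\ell\le\sum_{j=0}^{\ell}\frac{\kappa\,\operatorname{avg}'\big[V_j\,(W^{\ell-j}a)^2\big]}{(1-\kappa)^{j+1}}+\frac{\delta^{-2}\operatorname{avg}'V_\ell}{(1-\kappa)^{\ell+1}}.$$
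For fixed $\ell$, the $V_j$ are bounded and (6) gives $\mathbb E\|W^{j}a-a\|_2^2\to0$ for $j\le\ell$. By Cauchy–Schwarz, Lemma 1(b) and (F2),
$$\limsup_n\mathbb E\operatorname{avg}'[V_j\,(1+a^2)]\le C\beta^j .$$
Also $\beta/(1-\kappa)\le2\beta/(1+\beta)<1$. So for every $\kappa$ and $\delta$ we can choose $\ell$ such that
$$\limsup_n\mathbb E\operatorname{avg}'_f(b_f^\ell-a_f)^2\le C\kappa, \tag{8}$$
where $C$ does not depend on $\kappa$, $\delta$ or $\ell$.

*Step 3: an entropy bound.* Let $J$ be a set of coordinates of $\omega$. Let $J_1,J_2,\dots$ be sets disjoint from $J$, with no coordinate in more than $m$ of them. Then
$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega_{J_i}\mid s,\omega_J)\,\|\,\mathbb P_{J_i}\big)\le m\big(\mathrm{KL}(\mathbb Q\|\mathbb P)+H(s)\big). \tag{9}$$
Indeed, $\mathbb E\,\mathrm{KL}(\mathrm{law}(\omega\mid s)\|\mathbb P)$ equals $\mathrm{KL}(\mathbb Q\|\mathbb P)$ plus the mutual information of $\omega$ and $s$, which is at most $H(s)$. Expand this divergence by the chain rule, listing $J$ first. Expand each term on the left of (9) in the same order. Since $\mathbb P$ is a product measure, convexity bounds each resulting term by the corresponding term of the full expansion. Each of those is used at most $m$ times.

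*Step 4: independence.* For a root $e$, let $\omega(e)$ consist of the labels at depths less than $R$ and the tables at depths at most $R$. Put
$$Z_e=(b^\ell_f,\ \chi_fz_f)_{f\text{ at depth }R}.$$
Let $\mathcal E_e$ be the event that no tail at depth less than $R$ is retained. It has probability at least $\kappa^{\Delta^R}$. The pair $(\omega(e),Z_e)$ does not involve the retention indicators of those tails, so it is independent of $\mathcal E_e$.

Condition on $\chi$. Let $J$ consist of the retained labels and the tables between retained nodes. Then $Z_e$ is a function of $(s,\chi,\omega_J)$. On $\mathcal E_e$, the coordinates of $\omega(e)$ are disjoint from $J$. Apply (9) to the roots for which $\mathcal E_e$ occurs, and average over $\chi$. By (6), (7) and convexity,
$$\operatorname{avg}'_e\mathrm{KL}\big(\mathrm{law}(\omega(e),Z_e)\,\|\,\mathbb P_{\omega(e)}\otimes\mathrm{law}(Z_e)\big)\le C_R\,\kappa^{-\Delta^R}\big(\rho(\delta)+o(1)\big).$$

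Given $\kappa$, choose $\delta$ so that the right side is eventually below $\kappa$. Then choose $\ell$ as in (8). By Pinsker's inequality, the two laws in the display differ by $O(\sqrt\kappa)$ in total variation, on average over $e$. By (8), replacing $Z_e$ with $(a_f,z_f)_f$ changes the mean of a bounded Lipschitz test function by $O_R(\sqrt\kappa)$, again on average over $e$. The test function may also depend on the shape of the tree to any fixed depth, because the shape is determined by $e$. Letting $n\to\infty$ and then $\kappa\to0$ proves the lemma. ∎

In particular, given $\mathcal T$, the labels and responses in the limit follow the model.

**Proposition 1.** *In the limit there is a random $\psi\in E_\theta$, with $\mathbb E\|\psi\|^4\le C$, such that $a_e=a^*_e[\psi]$ for all arcs $e$ almost surely. If $\mu>\lambda$, then $\psi=0$.*

*Proof.* Let $\mathcal G_R$ be the $\sigma$-field on which Lemma 3 conditions, and put $x^k_f=\phi_k(z_f)a_f$. Take $e$ at depth $j<R$. We have $a_e=(W^{R-j}a)_e$. Integrating each path by (5) and Lemma 3 gives $\mathbb E[a_e\mid\mathcal G_R,z_e]=\psi_e^R(z_e)$, where
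$$\psi^R_e=\sum_k(\lambda_k/\mu)^{R-j}\,(P^{R-j}x^k)_e\,\phi_k. \tag{10}$$

Condition on $\mathcal G_R$ and on the labels and tables at depths at most $j$. The residuals $a_e-\psi^R_e(z_e)$ at depth $j$ are then independent and centered. By Lemma 1(a), (F1) and (L2),
$$\mathbb E\Big(a_{e_0}-\sum_eW^j(e_0,e)\,\psi_e^R(z_e)\Big)^2\le\beta^j\,\mathbb E\sum_eP^j(e_0,e)\,a_e^2=\beta^j\,\mathbb Ea_{e_0}^2. \tag{11}$$

By (L2), $P$ acts as a contraction on $L^2$ and $L^4$ of the law of the marked tree. The terms of (10) with $|\lambda_k|<\mu$ therefore tend to zero in $L^2$ as $R\to\infty$. By A2, every remaining term has $\lambda_k=\lambda=\mu$.

For such $k$, the mean ergodic theorem shows that the Cesàro averages of $P^mx^k$ converge in $L^2$ to a function $y^k$ with $Py^k=y^k$. Its fourth moment is bounded by Fatou's lemma. Moreover,
$$\mathbb E\sum_fP(e_0,f)\,(y^k_f-y^k_{e_0})^2=2\,\mathbb E(y^k_{e_0})^2-2\,\mathbb E\big[y^k_{e_0}(Py^k)_{e_0}\big]=0 .$$
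By (L2), $y^k$ thus takes the same value at all arcs. Set $\psi=\sum_{k:\lambda_k=\mu}y^k\phi_k$, which is zero if $\mu>\lambda$.

Average (11) over $R$, use convexity and pass to the limit. We obtain
$$\mathbb E\big(a_{e_0}-a^j_{e_0}[\psi]\big)^2\le\beta^j\,\mathbb Ea_{e_0}^2 .$$
By linearity, $a^j_{e_0}[\psi]\to a^*_{e_0}[\psi]$ in probability. Hence $a_{e_0}=a^*_{e_0}[\psi]$, and (L2) extends this to every arc. ∎

## Appendix C. Proof of Theorem 1

**Lemma 4.** *Let $\theta,\theta'\in\mathcal B$ have the same $p$. If $t(\theta,\psi)=t(\theta',\psi')$ for some nonzero $\psi\in E_\theta$ and some $\psi'$, then $\mathrm{dist}(\theta,\theta')=0$.*

*Proof.* Let $\mathcal S_j\subset\mathbb R^K\oplus\mathbb R^K$ be spanned by $(1,1)$ and the pairs $(u_F,u'_F)$ for patterns of height at most $j$. Write $\mathbf M=M\oplus M'$. Since $\mathbf M(1,1)=0$, the space $\mathcal S_{j+1}$ is spanned by $\mathcal S_0$ and the elements $\mathbf Mv$ and $\mathbf Mv\cdot\mathbf Mw$ with $v,w\in\mathcal S_j$. This increasing sequence is constant from its first repetition on. Hence $\mathcal S=\mathcal S_{2K}$ is closed under both operations.

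By hypothesis, the two components of each element of $\mathcal S$ have the same mean. Let $\mathcal S^0$ be the subspace on which this mean is zero. The map $\mathbf M$ sends $\mathcal S^0$ into itself and is injective there by A3, so it is onto. Therefore products of elements of $\mathcal S^0$ lie in $\mathcal S$. It follows that $\mathcal S=\mathbb R(1,1)\oplus\mathcal S^0$ is an algebra.

For $(v,v')\in\mathcal S$, the means of $v^2$ and $v'^2$ agree. So both coordinate projections are injective on $\mathcal S$. The first is onto $\mathbb R^K$ by A4. Thus $v\mapsto v'$ is an algebra automorphism of $\mathbb R^K$, which is a permutation of coordinates. It preserves means and intertwines $M$ with $M'$. After relabeling, $\pi=\pi'$ and $M=M'$. Since $p=p'$, we also have $\Gamma=\Gamma'$. ∎

**Continuity of the loss.** One coordinate of $t(\theta',\psi')$ is $\|M'\psi'\|^2$. By A3 and compactness, it is at least $c\|\psi'\|^2$. So the infimum defining $\Lambda$ is attained on a set that is bounded locally uniformly in $t$, and $\Lambda$ is continuous. Taking $\psi'=0$ gives $\Lambda\le|t|/(1+|t|^2)$. Thus $\Lambda$ is bounded, uniformly continuous and vanishes at infinity. A finite table evaluates it to any fixed accuracy, so Algorithm 1 runs in polynomial time.

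**Choice of $r$.** Consider any limit from Appendix B with $\mathbb Ea_{e_0}^2\ge1/4$. Proposition 1, Lemma 1(c) and Cauchy–Schwarz give
$$\tfrac14\le C\gamma^2+C\,\mathbb P(\|\psi\|\ge\gamma)^{1/2},\qquad \mathbb P(\|\psi\|>1/\gamma)\le C\gamma^4 .$$
Hence there is a constant $\gamma>0$, the same for all such limits, with
$$\mathbb P(\gamma\le\|\psi\|\le1/\gamma)\ge\gamma. \tag{12}$$
By Lemma 4 and compactness, there is $\zeta>0$ such that
$$|p(\theta)-p(\theta')|+\Lambda(t(\theta,\psi),\theta')\ge\zeta \tag{13}$$
whenever $\mathrm{dist}(\theta,\theta')\ge\varepsilon$, $\psi\in E_\theta$ and $\gamma\le\|\psi\|\le1/\gamma$.

Now compute $\hat u_F$ on the limit tree, using $h$ and $a^*[\psi]$. For deterministic $\psi$ of norm at most one, induction on $F$ gives
$$\mathbb E[\hat u_F(e)\mid\mathcal T,z_e]=u_F(z_e),\qquad \mathbb E[\hat u_F(e)^2\mid\mathcal T,z_e]\le C .$$
Regard $\hat u_F(e)$ as a polynomial in $\psi$. Its coefficients are fixed linear combinations of finitely many of its values. Given $\mathcal T$, they therefore have bounded variance, and their means are the coefficients of $t_F(\theta,\cdot)$. They are also independent across the arcs at depth $r$.

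The weights $P^r(e_0,e)$ sum to one and are at most $2^{-r}$. So each coefficient of $\hat t(e_0)-t(\theta,\cdot)$ has mean square at most $C2^{-r}$. The random $\psi$ of Proposition 1 has bounded fourth moment, and $\Lambda$ is bounded and uniformly continuous. We can thus fix one $r$ such that, in all these limits,
$$\mathbb E\sup_{\theta'\in\mathcal B}\big|\Lambda(\hat t(e_0),\theta')-\Lambda(t(\theta,\psi),\theta')\big|\le\gamma\zeta/3. \tag{14}$$

**The error probability.** Call $Y$ *misleading* for $\theta$ if there are a grid point $\mu\ge\lambda(\theta)-\eta$ and a vector $a$ satisfying (2) from which Steps 4 and 5 can return a point farther than $\varepsilon$ from $\theta$. We claim that for all sufficiently small $\eta$,
$$\mathbb P_\theta(Y\text{ is misleading})\le e^{-\eta N} \tag{15}$$
for every $\theta\in\mathcal B$ and every $\lceil1/\eta\rceil$-tree-like edge list.

Suppose not, and take counterexamples with $\eta_n\to0$ and parameters $\theta_n$. Since $N\ge1/\eta_n$, the number of possible pairs $(\mu,\hat\theta)$ is $e^{o(N)}$. So one pair $(\mu_n,\theta_n')$ witnesses the failure on an event of probability $e^{-o(N)}$. On that event, choose the witnessing $a$ as a function of $Y$.

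Pass to a subsequence with $\theta_n\to\theta$, $\theta'_n\to\theta'$ and $\mu_n\to\mu$. Then $\mu\ge\lambda(\theta)$ and $\mathrm{dist}(\theta,\theta')\ge\varepsilon$. The law of $(z,Y)$ under $\theta_n$, conditioned on the event, has density at most $e^{o(N)}$ with respect to its law under $\theta$. Let $\mathbb Q$ be the law of $\omega$ with this density. By (F2), $\hat p\to p(\theta)$ in $\mathbb Q$-probability. Hence (2) implies (6), and we obtain a limit with $\mathbb Ea_{e_0}^2\ge1/4$.

Compare criterion (3) at $\theta'_n$ with its value at a net point tending to $\theta$. Taking expectations and passing to the limit gives
$$|p(\theta')-p(\theta)|+\mathbb E\Lambda(\hat t(e_0),\theta')\le\mathbb E\Lambda(\hat t(e_0),\theta).$$
Since $\Lambda(t(\theta,\psi),\theta)=0$, the right side is at most $\gamma\zeta/3$ by (14). The left side is at least $2\gamma\zeta/3$ by (12)–(14). This contradiction proves (15).

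Fix $\eta$ small enough for (15) and Lemma 2, and then take $g$ large enough for both. The failure probability is at most $Ce^{-cN}$. As $N\ge g$, enlarging $g$ and reducing $c$ absorbs $C$. ∎

## Appendix D. Remaining Proofs

**Proof of Theorem 2.** Apply Theorem 1 with accuracy $\varepsilon/3$. If $\mathrm{dist}(\theta,\theta')\ge\varepsilon$, the estimator gives a test between the two parameters, so
$$\sum_Y\min\{L(\theta),L(\theta')\}\le2e^{-cN}.$$
It follows that $\mathbb P_\theta\big(L(\theta')\ge e^{-cN/2}L(\theta)\big)\le2e^{-cN/2}$. Since $n\le2N$, comparing the likelihoods term by term gives
$$|\log L(\theta')-\log L(\theta'')|\le CN\,|\theta'-\theta''|\quad\text{on }\mathcal B .$$
A union bound over a net of bounded size now gives a gap of $cN/4$, except with probability $Ce^{-cN/2}$. Adjusting the constants completes the proof. ∎

**Proof of Corollary 1.** Let $T=\log L(\theta_1)-\log L(\theta_0)$. Changing one response changes $T$ by at most $C$, and each label affects at most $\Delta$ responses. The Efron–Stein inequality gives $\operatorname{Var}_{\theta_\tau}T\le CN$. Since $|T|\le CN$, Theorem 2 gives $\mathbb E_{\theta_1}T-\mathbb E_{\theta_0}T\ge cN$ for large $g$. The Cramér–Rao inequality gives
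$$\Big|\frac{d}{d\tau}\mathbb E_{\theta_\tau}T\Big|^2\le CN\,I(\tau).$$
Integrating and applying Cauchy–Schwarz proves the claim. ∎

**Proof of Theorem 3.** Put $\kappa=\alpha_0^2/\min_k\Gamma^0_{kk}(1-\Gamma^0_{kk})$, so that $\kappa(d-1)<1$. In the $d$-regular configuration model, the expected number of cycles of length $j\geq3$ is
$$\frac{(d-1)^j}{2j}\prod_{i=0}^{j-1}\frac{d(n-i)}{dn-2i-1}\le(d-1)^j .$$
The resulting graph is simple with probability bounded away from zero. So for all large even $n$ there is a simple $d$-regular graph with $\sum_{\mathcal C}\kappa^{|\mathcal C|}\le C$, where the sum runs over its cycles. These graphs have boundedly many cycles of each length, so they are $g_n$-tree-like with $g_n\to\infty$.

Reveal the base classes to the estimator. Let $R_\alpha$ be the likelihood ratio of this enlarged experiment with respect to $\alpha=0$. With independent uniform sign vectors $\sigma,\sigma'$,
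$$\mathbb E_0R_\alpha^2=\mathbb E\prod_{ij\in A}\big(1+\kappa_{ij}\,\sigma_i\sigma_j\sigma_i'\sigma_j'\big),$$
where $\kappa_{ij}\in[0,\kappa]$ depends only on $\alpha$ and the base classes. After expanding the product, only edge sets with all degrees even contribute. Each such set is an edge-disjoint union of cycles. Hence
$$\mathbb E_0R_\alpha^2\le\prod_{\mathcal C}\big(1+\kappa^{|\mathcal C|}\big)\le e^C .$$

Suppose that an estimator is consistent at $m$ distinct values of $\alpha$. Then there are disjoint events $\mathcal E_\alpha$ with $\mathbb P_\alpha(\mathcal E_\alpha)\to1$. By Cauchy–Schwarz, $\mathbb P_0(\mathcal E_\alpha)\ge e^{-C}-o(1)$ for each of them. Therefore $m\le e^C$, which rules out consistency throughout an interval. ∎
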